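# Retrospective Extrapolation in Trust-Region Methods and the Deterministic Complexity of Analytic Curved Valleys

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study objective functions with narrow curved valleys. Each is the sum of a nonnegative analytic function and an arbitrarily weighted sum of squares of analytic residuals whose Jacobian has uniformly full row rank. Only the value, gradient and Hessian of the sum can be evaluated, and the value and gradient at the starting point are bounded. Let $\kappa$ be a known bound on the weights. We give a trust-region method that extrapolates from the points it has visited and reduces the gradient norm below $\epsilon$ in

$$O\big(\epsilon^{-3/2}\,(1+\log\kappa/\log(1/\epsilon))^{\beta}\big)$$

exact evaluations, in any dimension, for every $\beta>\beta_*=0.5698\ldots$ Here $\beta_*$ is the inverse square of the real root of $\alpha^3=\alpha+1$. We also prove that no deterministic algorithm has a dimension-free bound with a smaller exponent, even for $\epsilon=1/8$. At fixed accuracy $\epsilon\le1/8$, the deterministic complexity is therefore $(\log\kappa)^{\beta_*+o(1)}$. Monotone trust-region methods with Taylor models need $\Omega(\kappa^{1/4})$ iterations in the worst case, whatever their radius update.

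**Keywords:** unconstrained minimization, trust-region methods, curved valleys, evaluation complexity, lower bounds.

## 1 Introduction

A classical trust-region method (see Conn, Gould and Toint, 2000) retains almost nothing from its past. Bastin, Malmedy, Mouffe, Toint and Tomanos (2007) proposed to look one step back, setting the radius according to the accuracy of the new model at the previous iterate. Several of their clearest gains occur on problems with curved valleys: the iteration count falls from 685 to 504 on `EXTROSNB`, from 357 to 214 on `FLETCHCR`, and from 850 to 678 on `MARATOSB`. This raises the question of how much can be gained in such a valley by making the best possible use of earlier evaluations.

We answer this question for deterministic algorithms and analytic valleys in unrestricted dimension. The valley may have any number of different stiffnesses, up to a largest one $\kappa$. Changing the radius update leaves the cost polynomial in $\kappa$. Extrapolating both the iterates and the models from earlier points reduces it to $(\log\kappa)^{0.5698\ldots+o(1)}$, and this exponent cannot be improved. The upper and lower bounds come from different arguments, which lead to the same recurrence for the exponent.

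General complexity bounds are expressed through Lipschitz constants, which are here of order $\kappa$. For cubic regularization (Nesterov and Polyak, 2006; see also Cartis, Gould and Toint, 2011) this gives $O(\kappa^{1/2}\epsilon^{-3/2})$. He and Zhang (2026) improve the dependence on $\epsilon$ to $\tilde O(\epsilon^{-4/3})$, again in terms of Lipschitz constants. The generalized smoothness condition of Fang, Marumo and Takeda (2026) does not remove $\kappa$, since third derivatives can be of order $\kappa$ at a minimizer. Convex functions in unknown coordinates are studied by Nesterov and Polyak (2006) and by Fatkhullin, He and Hu (2024), with bounds that are polynomial in the smoothness constants. Jarre (2013) shows how slow descent in a valley can be, and Transtrum and Sethna (2012) bend the step to follow it. If the residuals can be evaluated separately, the ill-conditioning can be removed from the linear algebra (Gould, 1986). In our setting they cannot.

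We use several classical ideas: the envelope of Moreau (1965), extrapolation along solution paths (Fiacco and McCormick, 1968; Allgower and Georg, 1990), a radius of order $\sqrt\epsilon$ (see Luenberger and Ye, 2021), and an adversary that hides new directions orthogonally to past queries (Nemirovski and Yudin, 1983; Carmon, Duchi, Hinder and Sidford, 2020). Kelner et al. (2021) use a different recursion over scales of curvature for convex problems.

Section 2 describes the algorithm. Section 3 states the main theorem and proves the upper bound, and Section 4 proves the lower bound. Section 5 discusses limitations and open questions.

## 2 A trust-region algorithm with retrospective extrapolation

We wish to solve

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=h(x)+\tfrac12\|Wc(x)\|^2, \tag{2.1}$$

where $h$ and $c:\mathbb R^n\to\mathbb R^{n_c}$ are twice continuously differentiable, and $W$ is any real matrix with $\|W\|^2\le\kappa$. Norms are Euclidean. We write $g=\nabla f$ and $H=\nabla^2f$. An *evaluation* at $x$ returns $f(x)$, $g(x)$ and $H(x)$ exactly, and nothing else. Problem (2.1) includes quadratic penalty functions with unequal weights, and ill-conditioned convex quadratics written in curvilinear coordinates.

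We first record an elementary form of a familiar obstacle. It applies to both the basic and the retrospective trust-region methods with Taylor models.

**Lemma 2.1** Let $f(u,v)=\frac12u^2+\frac\kappa2(v-u^2)^2$ and $x_0=(1,1)$. A method whose accepted steps increase neither $f$ nor its current second-order Taylor model needs at least $\kappa^{1/4}/3$ steps to reach $\|g\|\le1/8$.

**Proof.** Put $\delta=\kappa^{-1/2}$ and $r=v-u^2$. Since $f\le\frac12$, every iterate has $|r|\le\delta$. For a step $(a,b)$, let $l=r+b-2ua$. The model value is $\frac12(u+a)^2+\frac\kappa2l^2-\kappa ra^2$, so $l^2\le\delta^2+2\delta a^2$. The new residual is $l-a^2$, so $a^2\le\delta+|l|$. These inequalities give $a^2\le4\delta$. Finally, $\|g\|\le1/8$ implies $|u|\le1/6$. □

Our algorithm takes its steps in the variable

$$z=x+g(x)/\lambda. \tag{2.2}$$

The local inverse of (2.2) is the proximal map $x=p_\lambda(z)$. We shall see that its derivatives are bounded independently of $W$. The difficulty is to compute it, since an evaluation gives $z$ from $x$ and not the reverse.

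**Algorithm 2.1: Trust-region algorithm with retrospective extrapolation**

**Step 0: Initialisation.** The point $x_0$, the bound $\kappa$, a tolerance $\epsilon$ and constants $\mu\ge1$ and $\gamma\in(0,1)$ are given. Set $\Delta=\gamma\sqrt\epsilon$ and $k=0$.

**Step 1: Model definition.** Evaluate $g_k=g(x_k)$ and $H_k=H(x_k)$, and stop if $\|g_k\|\le\epsilon$. Otherwise set $z_k=x_k+g_k/\mu$ and
$$m_k(s)=\langle g_k,s\rangle+\tfrac12\langle s,H_k(I+H_k/\mu)^{-1}s\rangle .$$

**Step 2: Step calculation.** Let $s_k$ minimize $m_k(s)$ subject to $\|s\|\le\Delta$.

**Step 3: Move.** Use the procedure of Section 3.2 to find $x_{k+1}$ with
$$\|x_{k+1}-p_\mu(z_k+s_k)\|\le\Delta^3/\kappa. \tag{2.3}$$
Replace $k$ by $k+1$ and return to Step 1.

Step 3 uses past evaluations in two ways. It predicts the floor of the valley from points already found on it, and it predicts models at points that it never visits.

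## 3 Complexity theory

Let $\mathcal L=\{x\in\mathbb R^n:f(x)\le f(x_0)+1\}$, and let $\mathcal B(x,r)$ denote an open ball in $\mathbb C^n$. For $L,\kappa\ge2$, the class $\mathcal P(L,\kappa)$ consists of the problems (2.1), in all dimensions, that satisfy the following assumptions.

**A.1** For every $\bar x\in\mathcal L$, the functions $h$ and $c$ extend holomorphically to $\mathcal B(\bar x,1/L)$, where $\|\nabla h\|\le L$ and $\|c'\|\le L$.

**A.2** For every $\bar x\in\mathcal L$, the Jacobian $c'(\bar x)$ has a right inverse of norm at most $L$.

**A.3** We have $h\ge0$, $f(x_0)\le L$ and $\|g(x_0)\|\le L$.

An *$\epsilon$-solution* is a point of $\mathcal L$ with $\|g\|\le\epsilon$. The output of an algorithm counts as one of its evaluation points.

Let $\alpha_*=1.3247\ldots$ be the real root of $\alpha^3=\alpha+1$, and define

$$\beta_*=\frac{\alpha_*}{1+\alpha_*}=\alpha_*^{-2}=0.5698\ldots$$

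**Theorem 3.1**

(i) Let $L\ge2$ and $\beta>\beta_*$. There are constants $\mu$, $\gamma$ and $C$, depending only on $L$ and $\beta$, with the following property. For all $\kappa\ge2$ and $\epsilon\in(0,\frac12]$, Algorithm 2.1 finds an $\epsilon$-solution of every problem in $\mathcal P(L,\kappa)$ in at most
$$C\epsilon^{-3/2}\left(1+\frac{\log\kappa}{\log(1/\epsilon)}\right)^{\beta}$$
evaluations.

(ii) Let $\beta<\beta_*$ and let $\kappa$ be sufficiently large. For every deterministic algorithm, there is a problem in $\mathcal P(2,\kappa)$, with $h=0$ and $n=O(\log^2\kappa)$, on which it needs more than $(\log\kappa)^\beta$ evaluations to find a $\frac18$-solution.

In particular, stiffness bounded by a fixed power of $1/\epsilon$ costs only a constant factor in (i).

Both parts use the map

$$\mathcal T(\alpha)=1+\left(\frac{\alpha}{1+\alpha}\right)^2 . \tag{3.1}$$

It sends $[1,2]$ into itself, with derivative in $(0,\frac14]$. The equation $\mathcal T(\alpha)=\alpha$ reduces to $\alpha^3=\alpha+1$. Its iterates therefore decrease to $\alpha_*$ from $2$ and increase to $\alpha_*$ from $1$.

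In the rest of this section, constants in $O(\cdot)$ depend only on $L$ and on the fixed parameters of the procedure under discussion.

### 3.1 Uniform Analyticity of the Proximal Maps

**Lemma 3.2** Suppose that A.1 and A.2 hold. There are constants $\rho>0$ and $C_0$, depending only on $L$, with the following property. If $\bar x\in\mathcal L$ and $\lambda\ge C_0(1+\|g(\bar x)\|)$, there is a holomorphic map
$$p_\lambda:\mathcal B(\bar x,\rho)\to\mathcal B(\bar x,1/(2L)),$$
real at real points, such that $x=p_\lambda(z)$ solves (2.2). Every solution of (2.2) with $x,z\in\mathcal B(\bar x,\rho)$ is of this form.

**Proof.** Take $\bar x=0$, and put $\bar J=c'(0)$, $Q=W^TW/\lambda$ and $\bar v=Qc(0)$. Since $\bar J^T\bar v=(g(0)-\nabla h(0))/\lambda$, A.2 gives $\|\bar v\|=O(1/C_0)$.

Introduce $u=Q(c(x)-c(0))$. Equation (2.2) is then equivalent to

$$x+\bar J^Tu=a,\qquad u=Q(\bar Jx+b), \tag{3.2}$$

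where

$$a=z-\nabla h(x)/\lambda-c'(x)^T\bar v-(c'(x)-\bar J)^Tu,\qquad b=c(x)-c(0)-\bar Jx .$$

For given $a$ and $b$, the linear system (3.2) has the unique solution $u=S(\bar Ja+b)$, $x=a-\bar J^Tu$, with

$$S=W^T(\lambda I+W\bar J\bar J^TW^T)^{-1}W .$$

The singular value decomposition of $W\bar J$ shows that $\|\bar J^TS\bar J\|\le1$. Hence $\|S\|\le L^2$ by A.2, and the solution operator of (3.2) has norm $O(1)$ for all $W$ and $\lambda$.

On the complex ball $\|(x,u)\|\le R<1/(2L)$, Cauchy's estimates show that $(a,b)$ has Lipschitz constant $O(R+1/C_0)$. Its value at the origin is $O(\rho+1/C_0)$. Choose $R$ small, and then $\rho$ and $1/C_0$ small compared with $R$. Then (3.2) is the fixed-point equation of a contraction of this ball. Its iterates from the origin are holomorphic in $z$, real for real $z$, and uniformly convergent. Their limit defines $p_\lambda$.

Finally, a solution with $x,z\in\mathcal B(0,\rho)$ satisfies $\|u\|/(2L)\le\|c'(x)^Tu\|=O(\rho+1/C_0)$. Thus $(x,u)$ lies in the ball and is the fixed point. □

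The bound on $W^TWc(\bar x)$ obtained from A.2 also gives $\|g\|=O(\kappa+\|g(\bar x)\|)$ on $\mathcal B(\bar x,1/L)$. By Cauchy's estimates,

$$\|H\|+\|\nabla^3f\|=O(\kappa+\|g(\bar x)\|)\quad\text{on }\mathcal B(\bar x,1/(2L)). \tag{3.3}$$

### 3.2 Computing the Next Iterate

Fix $\bar x\in\mathcal L$ and $\mu\ge C_0(1+\|g(\bar x)\|)$. For $\nu\ge\mu$, write $P_\nu=(p_\nu,p_\nu')$. This map and its derivative are $O(1)$ on $\mathcal B(\bar x,3\rho/4)$.

The *size* of a real pair $(z,\nu)$ is $\|p_\nu(z)-\bar x\|+\|z-p_\nu(z)\|$. When the size is below $\rho/2$ and $\lambda\ge\nu$, we define the *lift*

$$\ell_{\lambda\nu}(z)=\theta z+(1-\theta)p_\nu(z),\qquad\theta=\nu/\lambda .$$

It equals $x+g(x)/\lambda$ for $x=p_\nu(z)$, so Lemma 3.2 gives

$$p_\lambda(\ell_{\lambda\nu}(z))=p_\nu(z). \tag{3.4}$$

Lifts therefore compose. They do not increase the size, and their derivatives are $O(1)$.

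We consider three tasks. In each, we are given $z$, a small $r>0$ and an integer $K\ge1$ with $\lambda/\nu\le r^{-K}$. We must compute $P_\nu(z)$ using an inexact oracle for $P_\lambda$. The tasks differ in their additional input.

- *Polishing:* a point $\tilde x$ within $r^{2K}$ of $p_\nu(z)$.
- *Moving:* a point $z^\circ$ within $r$ of $z$, and a point within $r^{2K}$ of $p_\nu(z^\circ)$.
- *Restoring:* a point $\tilde x$ within $r$ of $p_\nu(z)$.

A task has *exponent* $\alpha$ if, for each integer $A\ge1$ and each $\sigma<\rho/2$, there are constants $A'$ and $r_0$ and a deterministic procedure with the following property. Suppose that $r\le r_0$, that $(z,\nu)$ has size at most $\sigma$, and that the oracle errors are at most $r^{A'K}$. Then the procedure returns $P_\nu(z)$ with error at most $r^{AK}$ after $O(K^\alpha)$ calls, all within $O(r)$ of $\ell_{\lambda\nu}(z)$. The constants may depend only on $L$, $A$, $\sigma$ and $\alpha$.

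Every subtask below is posed within $O(r)$ of a lift of $z$. Its size is thus at most $\sigma+O(r)$, which stays away from $\rho/2$ for small $r_0$. Its calls also remain within $O(r)$ of $\ell_{\lambda\nu}(z)$. We decrease $r_0$ when needed without further comment.

**Lemma 3.3** Polishing has exponent $0$. Its calls lie within $\|\tilde x-p_\nu(z)\|+r^{AK}$ of $\ell_{\lambda\nu}(z)$.

**Proof.** By (3.4), $w_*=\ell_{\lambda\nu}(z)$ is a zero of
$$G(w)=w-\theta z-(1-\theta)p_\lambda(w).$$
Differentiating this identity in $z$ gives $G'(w_*)\ell_{\lambda\nu}'(z)=\theta I$. Hence $\|G'(w_*)^{-1}\|=O(1/\theta)=O(r^{-K})$.

Apply Newton's method from $\theta z+(1-\theta)\tilde x$, with oracle error $\delta\le r^{(A+6)K}$. An error $e\le r^{2K}$ is followed by an error of at most
$$O(r^{-K})(e^2+\delta)\le r^{K/2}e+r^{(A+4)K}.$$
This gives the stated location of the calls, and an error $O(r^{(A+3)K})$ after $2A+2$ steps. We then use
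$$p_\nu(z)=p_\lambda(w_*),\qquad p_\nu'(z)=\theta\,p_\lambda'(w_*)G'(w_*)^{-1},$$
which amplify the error by $O(r^{-K})$. □

The next procedure is the source of all the savings.

**Lemma 3.4** Given the input of the moving task and an integer $1\le q\le AK$, one can compute $P_\nu(z)$ with error at most $r^q$ in $O(q)$ calls. The calls lie within $O(r)$ of $\ell_{\lambda\nu}(z)$ and require accuracy $r^{O(K)}$.

**Proof.** After polishing the input and replacing $K$ by $AK$, we may assume that $q\le K$. The function $\pi(s)=P_\nu(z^\circ+s(z-z^\circ))$ is holomorphic and bounded by $C$ for $|s|\le1/(Cr)$, where $C=O(1)$.

Let $\tau_d=r^{4K/d}$. Suppose that $\pi$ is known with error $r^{8K}$ at the $d\le4K$ nodes $i\tau_d/d$, $0\le i<d$. On $[0,1]$, the absolute values of their Lagrange polynomials sum to at most
$$\frac{(2d/\tau_d)^{d-1}}{(d-1)!}\le(6/\tau_d)^d\le r^{-5K}.$$
For $\tau_d\le\tau\le1$, the interpolating polynomial therefore approximates $\pi$ on $[0,\tau]$ with error at most

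$$C(2Cr\tau)^d+r^{3K}. \tag{3.5}$$

For $\tau=\tau_{2d}$, this is at most $r^{2K}$. The predictions at the next $2d$ nodes can thus be polished to accuracy $r^{8K}$.

Start with $d=1$ and double $d$ until $d\ge2q$. This takes $O(q)$ calls. The bound (3.5) with $\tau=1$ is then at most $r^q$. □

In this lemma, and in the moving and restoring tasks, an input distance $C'r$ is also acceptable for any constant $C'$. It suffices to use the parameters $(C'r,2K)$, to double $q$, and to polish the value at $z^\circ$ beforehand.

**Lemma 3.5** Restoring has exponent $2$. If restoring has exponent $\alpha\in[1,2]$, then moving has exponent $\beta=\alpha/(1+\alpha)$, and restoring has exponent $\mathcal T(\alpha)$.

**Proof.** Suppose that restoring has exponent $\alpha$. To move, apply Lemma 3.4 with $q=\lceil K^\beta\rceil$, and then restore with parameters $(r^q,\lceil K/q\rceil)$. The cost is $O(q+(K/q)^\alpha)=O(K^\beta)$, and the required accuracy is $r^{O(K)}$.

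We now construct the improved restoring procedure. Let $B=\lceil K^{\beta/(1+\alpha)}\rceil$. Choose
$$\lambda=\nu_0\ge\nu_1\ge\dots\ge\nu_M=\nu,\qquad\nu_i/\nu_{i+1}\le r^{-B},\qquad M=O(K/B),$$
and put
$$z_i=\frac{\nu}{\nu_i}z+\Big(1-\frac{\nu}{\nu_i}\Big)\tilde x,\qquad y_i=p_{\nu_i}(z_i),\qquad w_i=\ell_{\nu_i\nu_{i+1}}(z_{i+1}).$$
Since $\|z_i-\ell_{\nu_i\nu}(z)\|\le r$, we have $y_i-\tilde x=O(r)$. Consequently
$$w_i-z_i=(1-\nu_{i+1}/\nu_i)(y_{i+1}-\tilde x)=O(r).$$

At stage $i$ we hold a point $\hat z_i$ within $r$ of $z_i$, and we know $p_{\nu_i}(\hat z_i)$ to accuracy $r^{2K}$. One call provides this for $i=0$. We advance in two steps.

First, run the given restoring procedure for the pair $(\nu_i,\nu_{i+1})$ at $z_{i+1}$, with input $\tilde x$ and with $B$ in place of $K$. Ask for $y_{i+1}$ to accuracy $r^{3B}$. The procedure requests $O(B^\alpha)$ values of $P_{\nu_i}$, to accuracy $r^{O(B)}$, at points within $O(r)$ of $\hat z_i$. Supply each of them by extrapolation from $\hat z_i$, using Lemma 3.4, at a cost of $O(B)$ calls. We obtain a point $\hat w$ within $r^{3B}$ of $w_i$.

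Second, move from $\hat z_i$ to $\hat w$, for the pair $(\lambda,\nu_i)$. This gives $\hat y$ within $r^{4K}$ of $y'=p_{\nu_i}(\hat w)$. Define
$$z'=y'+\frac{\nu_i}{\nu_{i+1}}(\hat w-y'),\qquad\hat z_{i+1}=\hat y+\frac{\nu_i}{\nu_{i+1}}(\hat w-\hat y).$$
Then $z'-z_{i+1}=O(r^{2B})$ and $\|\hat z_{i+1}-z'\|\le r^{3K}$. Lemma 3.2 gives $y'=p_{\nu_{i+1}}(z')$. Hence $\hat z_{i+1}$ and $\hat y$ satisfy the requirements of stage $i+1$.

A last move takes us from $\hat z_M$ to $z_M=z$. The total cost is
$$O\big((K/B)(B^{1+\alpha}+K^\beta)\big)=O(K^{1+\beta^2}).$$

It remains to prove the first assertion. Moving has exponent $1$, by Lemma 3.4 with $q=2K$ followed by polishing. Use the construction above with $B=1$, $M=3K$ and $\nu_i/\nu_{i+1}\le r^{-1/3}$. Its first step can then be performed by Lemma 3.3 with parameters $(r^{1/3},1)$, and the calls of that lemma lie within $O(r)$ of $w_i$. The total cost is $O(K^2)$. □

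### 3.3 The Upper Bound

**Proof of Theorem 3.1(i).** Finitely many applications of Lemma 3.5 show that moving has some exponent $\beta'<\beta$.

Let $\phi=f+\|g\|^2/(2\mu)\ge0$. If $\phi(x_k)\le f(x_0)+1$, then $x_k\in\mathcal L$ and $\|g_k\|\le\sqrt{2\mu(L+1)}$. Choose $\mu$ so large that this implies
$$\mu\ge C_0(1+\|g_k\|)\quad\text{and}\quad\|g_k\|/\mu\le\rho/8,$$
and also that $\phi(x_0)\le f(x_0)+\frac12$. Section 3.2 then applies with $\bar x=x_k$, and $p_\mu(z_k)=x_k$.

For small $\gamma$, Step 3 is a moving task with
$$r=\Delta,\quad\nu=\mu,\quad\lambda=\mu\kappa,\quad K=\Big\lceil\frac{\log\kappa}{\log(1/\Delta)}\Big\rceil,\quad A=4,\quad\sigma=\rho/4 .$$
We implement the oracle for $P_\lambda$ by Newton's method on (2.2), started at $x_k$. The initial error is $O(\Delta)$. The Jacobian $I+H/\lambda$ is $O(1)$-Lipschitz by (3.3), and its inverse at the solution is $p_\lambda'=O(1)$. Each call therefore takes $O(\log2K)$ evaluations, and Step 3 takes $O(K^{\beta'}\log2K)=O(K^\beta)$.

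To count iterations, consider the envelope $F(z)=\phi(p_\mu(z))$. We have
$$\nabla F(z)=\mu(z-p_\mu(z))=g(p_\mu(z)).$$
Thus $\nabla^2F$ is $O(1)$-Lipschitz near $z_k$, and $F(z_k)+m_k$ is the Taylor model of $F$ at $z_k$.

By the optimality conditions of Moré and Sorensen (1983), $\nabla m_k(s_k)=-\zeta s_k$ for some $\zeta\ge0$, with $\nabla^2m_k+\zeta I\succeq0$ and $\zeta(\Delta-\|s_k\|)=0$. These imply $m_k(s_k)\le-\frac12\Delta\|\nabla m_k(s_k)\|$. Taylor's theorem, (2.3) and (3.3) now give a constant $C_1$, independent of small $\gamma$, such that
$$\|g_{k+1}\|\le\|\nabla m_k(s_k)\|+C_1\Delta^2,$$
$$\phi(x_{k+1})\le\phi(x_k)-\tfrac12\Delta\|\nabla m_k(s_k)\|+C_1\Delta^3 .$$

Take $C_1\gamma^2\le1/8$. Every iteration with $\|g_{k+1}\|>\epsilon$ decreases $\phi$ by at least $\Delta\epsilon/4$, and the last one increases it by less than $\frac12$. The bound $\phi(x_k)\le f(x_0)+1$ therefore persists, and there are $O(\epsilon^{-3/2})$ iterations. Since $K\le1+2\log\kappa/\log(1/\epsilon)$, the result follows. □

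## 4 A matching lower bound

Our adversary repeatedly displaces the floor of the valley without changing any answer already given. This is possible because a nonzero stiff residual at an evaluation point can conceal what happens at softer levels.

We first state the rules of this concealment as a game. We then show that each game contains two smaller ones, which correspond to the two uses of extrapolation in Lemma 3.5. Apart from $f$, $c$, $W$ and the objects defined at the start of Section 3, the notation is local to this section.

### 4.1 Concealment Games

A *game* has an integer *height* $J\ge1$, a *unit* $\Gamma\ge32J$ and an integer *depth* $D\ge1$. It proceeds in rounds $0,1,2,\ldots$, and may stop at any time. We write $[0,k]$ for the set of rounds up to $k$.

After each round there is a real commutative Banach algebra $\mathcal A$ with $\|1\|=1$. There are also subsets $\mathcal K_m(I,j)\subset\mathcal A$, indexed by integers $m\ge0$ and $j\le J$ and by sets $I$ of completed rounds. The algebra and these subsets can only grow with time, and norms are preserved. Informally, $\mathcal K_m(I,j)$ contains the functions that can be concealed from the queries in $I$ at stiffness level $j$.

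The *hull* of a subset of $\mathcal A$ consists of the finite sums $\sum G_iE_i$ with $E_i$ in the subset and $\sum\|G_i\|\le1$. The evolution of the game is arbitrary, subject to four rules.

**G.1** The set $\mathcal K_m(I,j)$ increases with $m$ and decreases with $I$. If $E\in\mathcal K_m(I,j)$ and $\|G\|\le\Gamma^i$ for an integer $i\ge0$, then $GE\in\mathcal K_m(I,j-i)$.

**G.2** If $E\in\mathcal K_m(I,j)$ and $E'\in\mathcal K_m(I',j)$, then $E+E'\in\mathcal K_{m+1}(I\cap I',j-1)$. If also $\|E\|,\|E'\|\le1$, then $EE'\in\mathcal K_{m+1}(I\cup I',j-1)$.

**G.3** Let $I$ be nonempty with $0\notin I$, and let $\Phi$ be a linear map of norm at most one from a real Hilbert space to $\mathcal A$. There is a closed subspace, of codimension at most $|I|$, such that the hull of the image of its unit ball lies in $\mathcal K_0(I,J)$.

**G.4** After round $k$, the player may make *requests* $(E,j)$ with $0\le j\le J$, $\|E\|\le1$ and $E\in\mathcal K_D([0,k],j)$. After round $k+1$, each request yields an element $y$ with $\|y\|\le1$ and
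$$y+\Gamma^{-1}E^2\in\mathcal K_0([0,k+1],J).$$
From then on, $y\in\mathcal K_0(I,j)$ for all $I$.

A game is also a game of any smaller height or depth.

We call $\alpha\in[1,2]$ *attainable* if there are $D$ and $\gamma>0$ with the following property. In every game of depth $D$ that starts with $1\in\mathcal K_0(\{0\},J)$, the player can ensure that

$$1\in\mathcal K_D([0,k],0)\quad\text{after every round }k\le\gamma J^\alpha, \tag{4.1}$$

using at most $D$ requests per round. Since $\gamma$ can be decreased, it suffices to check this when $J$ is a large multiple of $4$.

The exponent $1$ is attainable. Indeed, if $1\in\mathcal K_1([0,k],j)$ with $j\ge0$, the request $(1,j)$ gives
$$1=\Gamma\big((y+\Gamma^{-1})-y\big)\in\mathcal K_1([0,k+1],j-2).$$

### 4.2 Improving an Attainable Exponent

For a polynomial $F$, let $|F|_1$ be the sum of the moduli of its coefficients. Polynomials are real unless we are factoring them into linear terms, and discs are complex.

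**Lemma 4.1** Let $0<\delta\le\rho\le\frac12$. Suppose that $|F|_1\le1$ and $|F(s)|\ge\varsigma>0$ for $|s|\le\rho$. Let $b$ be monic, of degree at most $N$, with all roots in $|s|\le\rho-\delta$. Then there are polynomials $R$ and $\tilde R$ with
$$RF+\tilde Rb=1,\qquad|R|_1,\,|\tilde R|_1\le2\varsigma^{-1}(4/\delta)^N .$$

**Proof.** Let $R$ interpolate $1/F$ at the roots of $b$, with multiplicities. By Cauchy's estimates, the divided difference of order $l$ is at most $\varsigma^{-1}\delta^{-l}$ in modulus. Newton's formula gives $|R|_1\le\varsigma^{-1}(2/\delta)^N$. Exact division by $s-s_i$, with $|s_i|\le\frac12$, at most doubles $|\cdot|_1$. This bounds $\tilde R=(1-RF)/b$. □

For the rest of this subsection, let $\alpha$ be attainable with constants $D$ and $\gamma$, and let $\beta=\alpha/(1+\alpha)$. For a large multiple $J$ of $4$, put

$$N=\lfloor\gamma_1J^\beta\rfloor,\qquad a=2^{D+4}N,\qquad J'=\lfloor J/(2a)\rfloor-1 .$$

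Since $(1-\beta)\alpha=\beta$, we can choose $\gamma_1>0$ so that $N\le\gamma (J')^\alpha$. We may also assume that $J\ge8a+4$.

The first smaller game disposes of the queries at which a given element $t$ is close to zero.

**Lemma 4.2** Consider a game of height $J$ and depth at least $D+2$. Suppose that, after round $k_0$,
$$\|t\|\le\tfrac12,\qquad\tfrac1{2\Gamma}\le\eta\le\tfrac12,\qquad t+\eta\in\mathcal K_0([0,k_0],J).$$
With at most $D$ requests per round, the player can ensure that, after each round $k\in[k_0,k_0+N]$, some polynomial $F$ satisfies

$$|F|_1\le1,\qquad\min_{|s|\le\eta/2}|F(s)|\ge\Gamma^{-a},\qquad F(t)\in\mathcal K_{D+2}([0,k],J/2). \tag{4.2}$$

**Proof.** Merge the rounds up to $k_0$ into a single round $0$, and renumber the next ones $1,\dots,N$. Put
$$\delta=\frac{\eta}{8N}\ge2\Gamma^{-2},\qquad\rho_k=\frac{3\eta}4-2k\delta .$$
After round $k$, call $F$ an *$m$-filter* if $|F|_1\le1$ and $|F(s)|\ge\Gamma^{-2^{m+2}N}$ for $|s|\le\rho_k$. A filter remains a filter in later rounds, and the product of two $m$-filters is an $(m+1)$-filter. Define

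$$\mathcal K'_m(I,j)=\{E:F(t)E\in\mathcal K_{m+2}(I,J/2+aj)\text{ for some $m$-filter }F\}.$$

We claim that this is a game of height $J'$, unit $\Gamma^a$ and depth $D$. Rules G.1 and G.2 follow from those of the original game, by multiplying the two filters in G.2. Rule G.3 follows by using the filter $1$.

To verify G.4, let $(E,j)$ be a request after round $k<N$, with $D$-filter $F$. Make the request $(F(t)E,\,J/2+aj)$ in the original game. After the next round it yields $y$ with
$$X=y+\Gamma^{-1}F(t)^2E^2\in\mathcal K_0([0,k+1],J).$$

Apply G.3 on $[1,k+1]$ to the map $v\mapsto\frac12\sum_{l=0}^Nv_lt^l$ on $\mathbb R^{N+1}$. We obtain a polynomial $\chi$ of degree at most $N$, with $|\chi|_1\ge\frac12$, $\|\chi(t)\|\le1$ and $\chi(t)\in\mathcal K_0([1,k+1],J)$. Factor
$$(s+\eta)\chi(s)=\zeta\,b(s)F_0(s),\qquad F_0(s)=\prod_i\frac{s-s_i}{1+|s_i|},$$
where the monic polynomial $b$ collects the roots in $|s|\le\rho_k-\delta$. The $s_i$ are the other roots, and include $-\eta$.

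Each factor of $F_0$ has modulus at least $\delta/2\ge\Gamma^{-2}$ on $|s|\le\rho_{k+1}$. Thus $F_0$ is a $0$-filter. Moreover, $\frac12\le|\chi|_1\le2^N|\zeta|$. Rules G.2 and G.1 therefore give
$$b(t)F_0(t)\in\mathcal K_1([0,k+1],J-N-1).$$

Lemma 4.1, applied to $F^2$ with $\varsigma=\Gamma^{-a/2}$, gives $RF^2+\tilde Rb=1$ with $|R|_1,|\tilde R|_1\le\Gamma^{a-1}$. Set $y'=\Gamma^{1-a}R(t)y$. Then $\|y'\|\le1$, and $y'\in\mathcal K_0'(I,j)$ for all $I$. Furthermore, with all polynomials evaluated at $t$,
$$F_0\,(y'+\Gamma^{-a}E^2)=(\Gamma^{1-a}RF_0)\,X+(\Gamma^{-a}\tilde RE^2)\,bF_0 .$$
Both multipliers have norm at most one, so the right-hand side lies in $\mathcal K_2([0,k+1],J-N-2)$. Since $J/2+aJ'\le J-a\le J-N-2$, rule G.4 holds with $y'$.

The filter $(s+\eta)/2$ shows that $1\in\mathcal K_0'(\{0\},J')$. We may therefore apply (4.1) in the new game for $N$ rounds. Since $\rho_k\ge\eta/2$, this gives (4.2). □

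The next lemma says that the remaining queries are inefficient. At a level about $B$ below that of $t$, it takes $B$ of them to impose one linear condition.

**Lemma 4.3** In the situation of Lemma 4.2, suppose also that $t\in\mathcal K_0(I,j)$ for all $I$, where $j\le J/4$. Let $B,q\ge1$ be integers, and let $I$ be a nonempty set of at most $qB$ completed rounds in $[k_0+1,k_0+N]$. For every $\Phi$ as in G.3, there is a closed subspace of codimension less than $q$ such that the hull of the image of its unit ball lies in $\mathcal K_{D+4}(I,j-3B-1)$. In particular,

$$1\in\mathcal K_{D+4}(I,j-3B-1)\quad\text{if }|I|\le B. \tag{4.3}$$

**Proof.** Let $\mathsf H$ be the domain of $\Phi$. Identify it with the zeroth component of $\ell^2(\mathbb N;\mathsf H)$, and let $S$ be the forward shift on the latter space. Define
$$\hat\Phi(v)=\tfrac12\sum_{l\ge0}t^l\,\Phi(v_l).$$
Then $\|\hat\Phi\|\le1$ and $\hat\Phi(Sv)=t\hat\Phi(v)$.

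Let $V$ be the subspace given by G.3 for $\hat\Phi$, and let $\mathcal H$ be the corresponding hull. With $F$ from (4.2), put
$$\mathcal M=\{X+GF(t):X\in\mathcal H,\ \|G\|\le1\}\subset\mathcal K_{D+3}(I,J/2-1).$$
This set equals its own hull.

Let $T$ be the compression of $S$ to $V^\perp$. It is a contraction on a space of dimension at most $|I|\le N$. For a unit vector $v\in V^\perp$, we have $t\hat\Phi(v)-\hat\Phi(Tv)\in\mathcal H$. By telescoping and $\|t\|\le\frac12$, every polynomial $p$ satisfies

$$p(t)\hat\Phi(v)-\hat\Phi(p(T)v)\in2|p|_1\,\mathcal H. \tag{4.4}$$

Let $V_0\subset V^\perp$ be the real invariant subspace of $T$ associated with the eigenvalues of modulus at most $\eta/4$. Apply Lemma 4.1 to $F$ and the characteristic polynomial of $T|_{V_0}$, with $\rho=\eta/2$ and $\delta=\eta/4$. This gives $R$ with $|R|_1\le2\Gamma^{a+2N}$ such that $(RF)(T)$ is the identity on $V_0$. By (4.4), $\hat\Phi$ maps the unit ball of $V_0$ into $2|R|_1\mathcal M$. Consequently,

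$$\hat\Phi(v)\in\Gamma^{2a}\|v\|\,\mathcal M\quad\text{for all }v\in V\oplus V_0. \tag{4.5}$$

Let $\Pi$ be the orthogonal projection onto $V_1=(V\oplus V_0)^\perp$, and let $T_1=\Pi S|_{V_1}$. This is a contraction whose eigenvalues all have modulus greater than $\eta/4$. Hence
$$|\det T_1|>(\eta/4)^{|I|}\ge(\eta/4)^{qB},$$
where an empty determinant is $1$. Fewer than $q$ singular values of $T_1$ can therefore be at most $(\eta/4)^B$.

Consider the vectors $u\in\mathsf H$ that are orthogonal to the corresponding left singular vectors. They form a closed subspace of codimension less than $q$. If $\|u\|\le1$, then $\Pi u=T_1v$ for some $v\in V_1$ with $\|v\|\le(4/\eta)^B\le\Gamma^{2B}$. Thus $u-Sv\in V\oplus V_0$, and (4.5) gives
$$\Phi(u)=2t\hat\Phi(v)+2\hat\Phi(u-Sv)\in\{Gt:\|G\|\le\Gamma^{3B}\}+\Gamma^{2a+3B}\mathcal M .$$
The set on the right equals its own hull. Since $J/2-1-2a\ge j$, rules G.1 and G.2 place it in $\mathcal K_{D+4}(I,j-3B-1)$.

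For (4.3), take $q=1$ and $\Phi(u)=u\cdot1$ on $\mathsf H=\mathbb R$. □

**Theorem 4.4** If $\alpha$ is attainable, then so is $\mathcal T(\alpha)$.

**Proof.** We use depth $D^+=2D+6$ and set $B=\lceil(N/\gamma)^{1/(1+\alpha)}\rceil$. The play is divided into epochs of $N+1$ rounds.

Suppose that an epoch starts after round $k$ with $1\in\mathcal K_{D^+}([0,k],j)$, where $8B\le j\le J/4$. We show that the same membership holds at level $j-8B$ after every round of the epoch.

Request $(1,j)$. After round $k_0=k+1$, set $t=y/2$ and $\eta=1/(2\Gamma)$. The hypotheses of Lemmas 4.2 and 4.3 hold, and
$$1=2\Gamma\big((t+\eta)-t\big)\in\mathcal K_1([0,k_0],j-3).$$
Follow the strategy of Lemma 4.2 during the next $N$ rounds.

At the same time, play a second game. Its round $0$ is $[0,k_0]$, and its later rounds are consecutive batches of $B$ original rounds. Its sets are
$$\mathcal K''_m(I,l)=\mathcal K_{m+D+5}(I,\,j-7B+l),\qquad l\le B .$$

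This is a game of height $B$, unit $\Gamma$ and depth $D$. Rules G.1 and G.2 are inherited, and G.3 follows from Lemma 4.3. For G.4, pass the request to the original game. The resulting element $X=y+\Gamma^{-1}E^2$ lies in $\mathcal K_0(\cdot,J)$ on all rounds preceding the new batch. At the end of that batch, apply G.2 to $X/2$ and to the element $1$ in (4.3), and multiply by $2$. This places $X$ in $\mathcal K_{D+5}(\cdot,j-3B-3)$ on all completed rounds. Since $j-3B-3\ge j-6B$, G.4 follows.

The second game starts with $1\in\mathcal K_0''(\{0\},B)$, and $N/B\le\gamma B^\alpha$. By (4.1), the player can ensure that $1\in\mathcal K_{2D+5}(\cdot,j-7B)$ on all completed rounds at the end of each batch. Within an incomplete batch, (4.3) and G.2 give $1\in\mathcal K_{D^+}(\cdot,j-8B)$. This proves the claim for the epoch. At most $2D+1$ requests are made per round.

Starting from $j=J/4$, we can play $\lfloor J/(32B)\rfloor$ epochs. The number of rounds is of order
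$$JN/B\asymp J\,N^{\alpha/(1+\alpha)}\asymp J^{1+\beta^2}.\qquad\square$$

### 4.3 From Games to Objective Functions

**Proof of Theorem 3.1(ii).** By Theorem 4.4 and (3.1), there is an attainable $\alpha$ with $\beta'=\alpha/(1+\alpha)>\beta$. Let $J$ be a large multiple of $4$, and let $N\asymp J^{\beta'}$ and $a$ be as in Section 4.2. We now write $D$ for the depth required by Lemma 4.2, and put
$$M=DN,\qquad\Gamma=J^2,\qquad\omega_j=\Gamma^{2^{D+1}j}\quad(0\le j\le J).$$

The variables are $x=(\xi_0,x^0,\dots,x^J)$, with $\xi_0\in\mathbb R$ and $x^j\in\mathbb R^{M+N+2}$. Let $W=\mathrm{diag}(1,\omega_0I,\dots,\omega_JI)$. We begin with the function $\frac12\|Wx\|^2$ and the starting point $x_0=(1,0,\dots,0)$. Round $k$ is the evaluation at the algorithm's point $x_k$.

*The game.* Each request $e\ge1$, made at level $j_e$, will create a coordinate $\xi_e=\langle u_e,x^{j_e}\rangle$. Let $\mathcal A$ consist of the bounded holomorphic functions of $\xi_0$ and the coordinates created so far, on the product of the strips $|\mathrm{Im}\,\xi_e|<2$, that are real at real points. We use the supremum norm. For a request $(E_e,j_e)$, define
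$$r_e=\xi_e-16\Gamma^{-1}E_e^2,\qquad y_e=\frac{r_e}{16+\xi_e^2}.$$
On the strip, $|16+\xi^2|\ge2\sqrt{16+|\xi|^2}\ge1+|\xi|$. Hence $\|y_e\|\le1$.

Let $\mathcal K_m(I,j)$ consist of the functions that agree, at all points $x_i$ with $i\in I$, with some sum

$$S=\sum_{e:\,j_e\ge j}G_ey_e,\qquad\sum_e\|G_e\|\,\Gamma^{-2^m(j_e-j)}\le1. \tag{4.6}$$

Rule G.1 and the first part of G.2 are immediate. For products, $EE'=ES'+E'S-SS'$ at the points of $I\cup I'$. In $SS'$, assign each term containing $y_ey_{e'}$ to the index with the higher level. The weighted sum in (4.6), with $m+1$ in place of $m$, is then at most $3$. Lowering $j$ by one proves G.2. For G.3, take the subspace whose image vanishes at the $|I|$ points.

Suppose that request $e$ is made after round $k$, and let $S_e$ represent $E_e$ as in (4.6), with $m=D$. When the algorithm names $x_{k+1}$, choose a unit vector $u_e$ in block $j_e$. We take it orthogonal to the earlier directions in that block and to the components of $x_0,\dots,x_{k+1}$ in that block. Then $y_e+\Gamma^{-1}E_e^2$ vanishes at these points, which proves G.4.

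Before answering at $x_{k+1}$, add to the objective the term
$$\omega_{j_e}^2\big(\tfrac12\Psi_e^2-\xi_e\Psi_e\big),\qquad\Psi_e=16\Gamma^{-1}(E_e-S_e)^2 .$$
Both $\xi_e$ and $E_e-S_e$ vanish at $x_0,\dots,x_k$. The added term therefore has zero value, gradient and Hessian there. All answers are thus consistent with the function $f$ obtained after round $N$.

Play the strategy of Lemma 4.2 with
$$k_0=0,\qquad t=-\frac{\xi_0}{2(16+\xi_0^2)},\qquad\eta=\frac1{34}.$$
It applies because $\|t\|\le\frac12$ and $t+\eta$ vanishes at $x_0$. It makes at most $M$ requests.

*Membership in the class.* The construction has replaced each $\xi_e^2$ in $\|Wx\|^2$ by $(\xi_e-\Psi_e)^2$. Expanding as in the proof of G.2, we find
$$\xi_e-\Psi_e=r_e-16\Gamma^{-1}(S_e^2-2E_eS_e)=r_e-\sum_iZ_{ei}r_i,\qquad\|Z_{ei}\|\le\frac{48}{\Gamma}\,\frac{\omega_{j_i}}{\omega_{j_e}} .$$
Order the requests by decreasing level, and put $\Omega=\mathrm{diag}(\omega_{j_e})$ and $X=\Omega Z\Omega^{-1}$. Their contribution to $f$ is $\frac12\|(I-X)\Omega r\|^2$. The Frobenius norm of $X$ is $O(M/\Gamma)=o(1)$, uniformly on the strips.

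There is a holomorphic upper triangular matrix $U$, real at real points and of Frobenius norm $O(M/\Gamma)$, such that
$$(I+U)^T(I+U)=(I-X)^T(I-X).$$
Indeed, let $\mathrm{up}(\cdot)$ keep the strict upper triangle and half the diagonal of a matrix. Then $U$ is the fixed point of $U\mapsto\mathrm{up}(X^TX-X-X^T-U^TU)$, which is a contraction on a small ball.

Define $c(x)$ by replacing the vector of coordinates $(\xi_e)_{e\ge1}$ in $x$ by $r+\Omega^{-1}U\Omega r$. Then $f=\frac12\|Wc\|^2$. Because of our ordering, no entry of $\Omega^{-1}U\Omega$ is larger in modulus than the corresponding entry of $U$.

We have $f(x_0)=\frac12$ and $\|g(x_0)\|=1$. At real points,

$$\|\Omega r\|\le2\sqrt{2f}, \tag{4.7}$$

so $\mathcal L$ lies in a ball of radius $O(1)$. For $\bar x\in\mathcal L$, it follows that $c(x)-x=O(M/\Gamma)$ on $\mathcal B(\bar x,\frac32)$. Cauchy's estimates give $\|c'-I\|\le\frac12$ on $\mathcal B(\bar x,1)$ for large $J$. The problem therefore belongs to $\mathcal P(2,\omega_J^2)$.

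*No query is a solution.* Since all weights are at least one, $\|g\|\ge\frac12\sqrt{2f}$ on $\mathcal L$. If some $x_i$ with $i\le N$ were a $\frac18$-solution, it would satisfy $f(x_i)\le\frac1{32}$. At that point $|\xi_0|\le\frac14$, so $|t|\le\eta/2$. By (4.7), we would also have $|y_e|\le1/\omega_{j_e}$. The polynomial $F$ of (4.2), together with (4.6), would then give
$$\Gamma^{-a}\le|F(t(x_i))|\le\max_{j\ge J/2}\Gamma^{2^D(j-J/2)-2^{D+1}j}\le\Gamma^{-J/2}.$$
This contradicts $a<J/2$.

Finally, given $\kappa$, take the largest multiple $J$ of $4$ with $\omega_J^2\le\kappa$. Then $J\asymp\log\kappa/\log\log\kappa$. Hence $N>(\log\kappa)^\beta$ for large $\kappa$, and $n=O(JN)=O(\log^2\kappa)$. □

## 5 Conclusion and perspectives

For fixed $L\ge2$ and $\epsilon\le1/8$, the deterministic dimension-free evaluation complexity of $\mathcal P(L,\kappa)$ is $(\log\kappa)^{\beta_*+o(1)}$. Looking back is thus worth more than any adjustment of the radius in a monotone Taylor-model method: it replaces a power of the stiffness by less than its logarithm. The lower bound holds even if $W$ is known, and even if the algorithm makes arbitrarily large uphill moves.

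The result has several limitations. We prove optimality in $\kappa$ only, and make no such claim for the exponent of $\epsilon$. The lower bound does not cover randomized algorithms or fixed dimension. Algorithm 2.1 uses known bounds $L$ and $\kappa$, and our estimates of its constants deteriorate as $\beta$ approaches $\beta_*$. We have not tested it numerically.

The extrapolation of Lemma 3.4 is the natural starting point for a practical method, since it already gives a polylogarithmic cost without recursion. It would be useful to select its order and the radius adaptively, by a retrospective test of its predictions. It also remains to determine how the exponent changes when evaluations are noisy, which is the setting singled out by Bastin et al. (2007).
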